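# Convex Optimization using Sparse Updates: a Top-k Method is Asymptotically Optimal on Wishart Quadratics

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparsified SGD with memory (Cordonnier, 2018) changes only $k$ of the $d$ coordinates of its iterate at each step. Its guarantee degrades with $d/k$, and it is the same for top-$k$ and rand-$k$. We ask how much any other rule for choosing sparse updates could gain.

We answer exactly for random quadratics with a Wishart Hessian and exact gradients, when $d\to\infty$ with $k/d$, the limiting condition number $\kappa$ and the number of steps fixed. The best achievable error is given by a scalar recursion, and a conjugate direction method with top-$k$ attains it at every horizon. As $k/d\to0$ and $\kappa\to\infty$, its long-run convergence exponent becomes **six times** that of the same method with rand-$k$.

For large $\kappa$ and sufficiently large $d$, we deduce that the worst-case complexity on quadratics is $\Theta(\min\{d,\frac dk\sqrt\kappa\ln\frac1\epsilon\})$ for every $k$. The cap at $d$ disappears from the lower bound for finite sums with stochastic gradients of bounded variance, when smoothness and strong convexity are required only of the average.

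**Keywords:** convex optimization, sparsification, lower bounds, average-case complexity, Wishart matrices.

## Introduction

Sparse updates reduce the communication needed to train a model. Cordonnier (2018) proved that SGD keeps its $O(1/T)$ rate on smooth strongly convex problems when it applies only $k$ coordinates per step and stores the others in a memory. The price appears in lower order terms that grow with $d/k$. The proof uses only a contraction property shared by top-$k$ and rand-$k$, although top-$k$ is clearly better in the experiments of the thesis.

This leaves two questions. Can a cleverer choice of coordinates remove the factor $d/k$? Is the greedy choice the right one over a whole run, given that each update changes all later gradients?

We study every method whose updates are sparse, allowing it full gradients, unlimited memory and unlimited computation. On high-dimensional Wishart quadratics, Theorem 2 shows that a top-$k$ method is asymptotically optimal among all of them. Theorem 3 computes its rate, and Theorem 4 shows that the constant 6 in this rate is also a barrier when the sparsity varies between steps, for up to a small multiple of $d$ steps. Corollaries 11 and 12 give the worst-case consequences, including for the regime $k=O(1)$ of the thesis.

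The proofs rest on one observation. On a Wishart quadratic, the part of the gradient that a step removes is replaced by fresh Gaussian noise of slightly smaller energy. Every method is therefore tracking a Brownian motion by sparse corrections, and its speed is limited by how well this can be done.

Chapter 1 defines the model and chapter 2 reviews earlier work. Chapter 3 contains the results and their proofs. Standard tools are collected in Appendix A.

# Chapter 1. Optimization with sparse updates

## 1.1 Notations and definitions

We minimize $f(x)=\frac12x^\top Hx-b^\top x$ over $\mathbb R^d$, with $H\succ0$. The minimizer is $x^\star$, the minimum is $f^\star$, and the relative error is

$$\operatorname{err}(x):=\frac{f(x)-f^\star}{f(0)-f^\star}.$$

We write $\|u\|_0$ for the number of non-zero coordinates of $u$. The operator $\operatorname{top}_k$ keeps the $k$ coordinates of largest magnitude, and $\operatorname{rand}_k$ keeps a uniformly random set of $k$ coordinates.

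**Definition 1** (sparse method). A *method with $T$ steps* knows $b$. At step $t$ it chooses a query $u_t\in\mathbb R^d$ and receives $Hu_t$. It finally outputs any $\hat x\in\mathbb R^d$. All choices may depend on the past and on random coins. The method is *$k$-sparse* if $\|u_t\|_0\le k$ for all $t$. It *writes at most $N$ coordinates* if $\sum_t\|u_t\|_0\le N$ on every run.

Such a method knows $f$ and $\nabla f$ on all of

$$U_t:=\operatorname{span}(u_1,\dots,u_t).$$

The definition thus covers every first-order iteration with $x_0=0$ and $\|x_t-x_{t-1}\|_0\le k$, such as Mem-SGD run with exact gradients. It also allows momentum or averaging applied to the sparse updates. If $W$ workers each send $k$ coordinates and evaluate gradients at a common iterate, the method is $kW$-sparse.

## 1.2 Random quadratics

**Definition 2** (Wishart quadratic). Fix $\beta>0$. Let $\alpha:=1/(1+\beta)$ and $n:=\lceil(1+\beta)d\rceil$. Take $H=A^\top A/n$, where $A\in\mathbb R^{n\times d}$ and $b\in\mathbb R^d$ have independent standard Gaussian entries.

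This is the Hessian of least squares with $n$ Gaussian samples. By Fact 1, its condition number converges to the number $\kappa_\beta>1$ defined by

$$\beta=\frac{4\sqrt{\kappa_\beta}}{(\sqrt{\kappa_\beta}-1)^2}.\tag{1.1}$$

The notations $o_P(1)$ and "w.h.p." (with probability tending to one) refer to $d\to\infty$. Our lower bounds hold along every sequence of methods, so they are uniform over methods.

# Chapter 2. Motivation and related work

## 2.1 Sparse updates: a lazy approach

A dense query can be split into $\lceil d/k\rceil$ sparse ones. After $j$ products, conjugate gradient has error at most $4e^{-4j/\sqrt\kappa}$ when the condition number is at most $\kappa$. Alternatively, $d$ queries of basis vectors reveal $H$. Hence

$$T=\min\Big\{d,\ \Big\lceil\frac dk\Big\rceil\Big\lceil\frac{\sqrt\kappa}4\ln\frac4\epsilon\Big\rceil\Big\}\tag{2.1}$$

steps suffice for error $\epsilon$. This approach makes no attempt to select important coordinates, so one might hope to do much better.

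## 2.2 Compressed optimization

The analysis of Cordonnier (2018) and Stich et al. (2018) was sharpened by Stich and Karimireddy (2020). Berg Thomsen et al. (2026) give tight analyses of specific error feedback algorithms for contractive compressors.

The closest lower bound is due to He et al. (2023), building on Huang et al. (2022). They show that $\Omega(\delta^{-1}\sqrt\kappa\ln\frac1\epsilon)$ rounds are needed with $\delta$-contractive compressors. Their algorithms are zero-respecting, their workers hold different functions, and the compressor is chosen by the adversary. The bound therefore does not constrain top-$k$, or a sparsifier designed together with the algorithm. Ours does, already for a single function.

Sahu et al. (2021) observe that top-$k$ minimizes the compression error of one step. They regard optimization over a whole trajectory as intractable and study a fixed sequence of vectors instead. For Wishart quadratics, we solve the trajectory problem with the final objective value as the criterion.

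## 2.3 Matrix-vector complexity

For dense queries, randomized lower bounds were obtained by Simchowitz (2018) and Braverman et al. (2020). The order $\sqrt\kappa\ln\frac1\epsilon$ is established by Dereziński et al. (2026) and Shamir (2026). These bounds contain no factor $d/k$.

We borrow from Braverman et al. the idea that the unexplored part of a Wishart matrix remains Wishart. The behavior of dense conjugate gradient on this ensemble is known (Paquette and Trogdon, 2023). Characterizing the best first-order method by a scalar recursion is in the spirit of Celentano et al. (2020).

## 2.4 Remote estimation

A scalar Brownian motion sampled at average frequency $\phi$ can be tracked with mean square error $1/(6\phi)$ by a threshold rule, and this is optimal (Åström and Bernhardsson, 2002; Sun et al., 2017). This is the origin of our constant 6. Comparison arguments for threshold rules appear in Hajek et al. (2008) and Lipsa and Martins (2011).

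Our contribution is the reduction from optimization to tracking, and the treatment of two features that it brings. The method controls the clock of the Brownian motion, and it may recombine all its past messages with hindsight.

# Chapter 3. The optimal sparse method

## 3.1 Operators on distributions and properties

All laws below are symmetric laws on $\mathbb R$ with finite fourth moment $m_4$. Let $F_p(\rho):=p([-\rho,\rho])$. We write $p\preceq q$ if $F_p\ge F_q$, which is the peakedness order of Birnbaum (1948).

**Definition 3.** The law $\mathsf S_wp$ is defined by $F_{\mathsf S_wp}=\min\{1,F_p+w\}$. The law $\mathsf G_\Delta p$ is the convolution of $p$ with $\mathcal N(0,\Delta)$.

The operator $\mathsf S_w$ moves the outermost mass $w$ to zero, just as $x\mapsto x-\operatorname{top}_k(x)$ does to coordinates. Clearly $\mathsf S_wp\preceq p$ and $\mathsf S_w\mathsf S_{w'}=\mathsf S_{w+w'}$.

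**Lemma 1.**

(a) If $p\preceq q$, then $\mathsf S_wp\preceq\mathsf S_wq$, $\mathsf G_\Delta p\preceq\mathsf G_\Delta q$, $\operatorname{var}p\le\operatorname{var}q$ and $m_4(p)\le m_4(q)$.

(b) If the total variation distance satisfies $\operatorname{TV}(p,q)\le w$, then $\mathsf S_wp\preceq q$.

(c) $\mathsf S_w\mathsf G_\Delta p\preceq\mathsf G_\Delta\mathsf S_wp$.

(d) $\operatorname{var}\mathsf S_wp\ge\operatorname{var}p-\sqrt{w\,m_4(p)}$.

*Proof.* The order $\preceq$ is the stochastic order of absolute values. For $Z$ standard Gaussian, $\Pr(|x+\sqrt\Delta Z|\le\rho)$ is a non-increasing function of $|x|$. This gives (a). For (b), note that $F_q\le\min\{1,F_p+w\}$. Since $\operatorname{TV}(p,\mathsf S_wp)\le w$ and convolution does not increase this distance, (c) follows from (b). Part (d) is Cauchy–Schwarz applied to the moved mass. ∎

For $\delta\in(0,1)$, define $p_0:=\mathcal N(0,1)$ and

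$$e_t:=\operatorname{var}p_t-\operatorname{var}\mathsf S_\delta p_t,\qquad p_{t+1}:=\mathsf G_{\alpha e_t}\mathsf S_\delta p_t,\qquad v_t:=\operatorname{var}p_t.\tag{3.1}$$

By induction, $p_t$ has a positive density and $e_t>0$. Since $1-\alpha=\beta\alpha$,

$$v_{t+1}=v_t-\beta\alpha e_t.\tag{3.2}$$

The recursion (3.1) describes a top-$k$ memory fed with Gaussian noise, whose energy is $\alpha$ times the energy just released.

## 3.2 Algorithm

For any method, define the *residual*

$$r_t:=-\nabla f\Big(\arg\min_{y\in U_t}f(y)\Big).$$

It can be computed from the first $t$ answers. It is orthogonal to $U_t$, and $r_0=b$.

> **Algorithm 1** Top-$k$ conjugate directions
>
> 1. **for** $t$ in $1\dots T$: query $u_t\leftarrow\operatorname{top}_k(r_{t-1})$ and compute $r_t$
> 2. **return** the minimizer of $f$ over $r_T+U_T$

The last line needs no further query. This is a flexible conjugate gradient method (Notay, 2000), with top-$k$ in the role of the preconditioner.

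## 3.3 Main contribution

**Theorem 2** (exact optimality). Fix $\beta>0$, $\delta\in(0,1)$ and $T\ge1$, and let $k=\lfloor\delta d\rfloor$. On the Wishart quadratic, as $d\to\infty$:

(i) every $k$-sparse method with $T$ steps has $\operatorname{err}(\hat x)\ge\alpha v_T-o_P(1)$;

(ii) Algorithm 1 has $\operatorname{err}(\hat x)=\alpha v_T+o_P(1)$;

(iii) Algorithm 1 with $\operatorname{rand}_k$ in place of $\operatorname{top}_k$ has $\operatorname{err}(\hat x)=\alpha(1-\alpha\beta\delta)^T+o_P(1)$.

**Theorem 3** (optimal rate). For all $\beta>0$, $\delta\in(0,1)$ and $T\ge1$,

$$e^{-6\beta(\delta T+1)}\ \le\ v_T\ \le\ \Big(1+\frac{6\beta\delta}{1+3\beta+6\delta}\Big)^{-(T-1/\delta)}.$$

Let $T\to\infty$ and then $\beta,\delta\to0$. The optimal exponent per step is $(6+o(1))\beta\delta$, against $(1+o(1))\beta\delta$ with rand-$k$.

**Theorem 4** (arbitrary budget). For every $\lambda>6$ there is $c>0$, depending only on $\lambda$, such that the following holds. Fix $\beta\in(0,1]$ and $w\ge0$. On the Wishart quadratic, every method that takes at most $cd$ steps and writes at most $wd$ coordinates satisfies w.h.p.

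$$\operatorname{err}(\hat x)\ge e^{-\lambda\beta(w+2)}.$$

By Theorems 2 and 3, this statement is false for every $\lambda<6$.

## 3.4 Analysis

Throughout, $T\le d/2$. We may assume $u_t\notin U_{t-1}$. Otherwise the answer is already known, and we query a basis vector outside $U_{t-1}$ instead. This preserves $k$-sparsity and adds at most $T$ writes.

Let $Q_t$ be the orthogonal projector onto $U_t^\perp$. Let $z_t$ be a unit vector parallel to $Q_{t-1}u_t$, with its sign chosen so that $a_t:=\langle z_t,r_{t-1}\rangle\ge0$.

### 3.4.1 Residual analysis

**Lemma 5.** There are variables $\chi_t^2\sim\chi^2(n-t+1)$ and $\xi_t\sim\mathcal N(0,I_d)$, independent of each other, of $b$ and of the coins, with the following properties. The history after $t$ steps is a function of $b$, the coins and $(\chi_i,\xi_i)_{i\le t}$, and

$$r_t=Q_t\big(r_{t-1}+\sqrt{\Delta_t}\,\xi_t\big),\qquad\Delta_t:=a_t^2/\chi_t^2.\tag{3.3}$$

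*Proof.* Define the symmetric matrix $H_t$ by

$$x^\top H_tx=\min_{y\in U_t}(x-y)^\top H(x-y).$$

With $Z=(z_1,\dots,z_t)$ we have $H-H_t=HZ(Z^\top HZ)^{-1}Z^\top H$, which is known after $t$ steps. Moreover,

$$r_t=H_tx^\star,\qquad H_t=H_{t-1}-\frac{H_{t-1}z_tz_t^\top H_{t-1}}{z_t^\top H_{t-1}z_t}.\tag{3.4}$$

We prove by induction the following claim.

$(\ast)$ *Given the past after $t$ steps, $nH_t$ is distributed as the Gram matrix $Y^\top Y$ of a matrix with $n-t$ independent $\mathcal N(0,Q_t)$ rows.*

It holds for $t=0$. Assume it for $t-1$ and write $nH_{t-1}=Y^\top Y$. The vector $g:=Yz_t$ is standard Gaussian and independent of $Y':=YQ_t$. Put $\chi_t:=\|g\|$ and $\zeta:=Y'^\top g/\chi_t$. Then

$$nH_{t-1}z_t=\chi_t^2z_t+\chi_t\zeta,\qquad nH_t=Y'^\top\big(I-gg^\top/\chi_t^2\big)Y'.$$

Given $g$, the vector $\zeta$ is $\mathcal N(0,Q_t)$. The second matrix is independent of $\zeta$ and has the law in $(\ast)$. The new answer is a function of the past and of $(\chi_t,\zeta)$, so $(\ast)$ holds for $t$.

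By (3.4), $r_t=r_{t-1}-a_tz_t-(a_t/\chi_t)\zeta$, and $r_{t-1}-a_tz_t=Q_tr_{t-1}$. Take $\xi_t:=-\zeta+(I-Q_t)\xi'$ with $\xi'$ a fresh standard Gaussian vector. The conditional law of $(\chi_t,\xi_t)$ does not depend on the past, which gives the independence. ∎

### 3.4.2 Bounding the error

**Lemma 6.** Every output satisfies

$$\operatorname{err}(\hat x)\ge\Big(\frac{d-T}{n-T}-o_P(1)\Big)\frac{\|r_T\|^2}d.$$

For fixed $T$, the minimizer over $r_T+U_T$ has error $(\alpha+o_P(1))\|r_T\|^2/d$.

*Proof.* Let $y=Q_T\hat x$, and let $H_T^+$ be the pseudo-inverse of $H_T$. Since $H-H_T$ is positive semidefinite and $r_T=H_Tx^\star$,

$$2(f(\hat x)-f^\star)\ge y^\top H_Ty-2\langle y,r_T\rangle+r_T^\top H_T^+r_T.$$

For the minimizer over $r_T+U_T$, equality holds and $y=r_T$. By $(\ast)$ and Fact 1,

$$y^\top H_Ty=(1+o_P(1))\frac{n-T}n\|y\|^2,\qquad r_T^\top H_T^+r_T=(1+o_P(1))\frac n{n-d}\|r_T\|^2.$$

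Likewise, $2(f(0)-f^\star)=b^\top H^{-1}b=(1+o_P(1))\frac{nd}{n-d}$. Minimizing the resulting quadratic in $y$ gives the first claim, because $1-\frac{n-d}{n-T}=\frac{d-T}{n-T}$. Setting $y=r_T$ gives the second. ∎

### 3.4.3 Tracking a Brownian motion

Define the *clock* $s_t:=\Delta_1+\dots+\Delta_t$, with $s_0=0$. We now generate the noise in (3.3) from a standard Brownian motion $B$ in $\mathbb R^d$.

Let $\mathcal F_s$ be generated by $B$ up to time $s$, together with $b$, the coins, all the $\chi_t$ and a supply of spare Gaussian vectors. Inductively, $u_t$ and $\Delta_t$ are $\mathcal F_{s_{t-1}}$-measurable, so $s_t$ is a stopping time. Set $\xi_t=(B(s_t)-B(s_{t-1}))/\sqrt{\Delta_t}$, using a spare vector if $\Delta_t=0$. By the strong Markov property, the history has the same law as in Lemma 5.

With $h(s):=b+B(s)$, equation (3.3) becomes

$$r_t=Q_th(s_t).$$

Thus $\|r_t\|$ is the distance from $h(s_t)$ to the span of the queries. We also use the $\mathcal F_s$-measurable subspace $U(s):=\operatorname{span}\{u_t:s_{t-1}\le s\}$.

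**Lemma 7.** W.h.p. $s_T<2/\beta$. Uniformly in $t\le T$ and $s\le s_T$,

$$\frac{\|r_t\|^2}d=1-\beta s_t+o_P(1),\qquad\frac{\operatorname{dist}(h(s),U(s))^2}d\le1-\beta s+o_P(1).$$

*Proof.* Let $Q(s)=Q_t$ on $(s_{t-1},s_t]$ and $Q(s)=0$ after $s_T$. Let $M(s)=2\int_0^s\langle Qh,dB\rangle$. For $s\in[s_{t-1},s_t]$, Itô's formula and $a_t^2=\Delta_t\chi_t^2$ give

$$\|Q_th(s)\|^2=\|r_{t-1}\|^2-\Delta_t\chi_t^2+(d-t)(s-s_{t-1})+M(s)-M(s_{t-1}).$$

Chi-square concentration and a union bound give $\chi_t^2-(d-t)=(\beta+o_P(1))d$, uniformly in $t$. Using $s-s_{t-1}\le\Delta_t$ and summing over steps,

$$\|Q_th(s)\|^2\le\|b\|^2-(\beta+o_P(1))\,d\,s+M(s),\tag{3.5}$$

with equality at $s=s_t$. By Doob's inequality,

$$\mathbb E\sup_{s\le2/\beta}M(s)^2\le16\int_0^{2/\beta}\mathbb E\|h(s)\|^2\,\mathrm ds=O(d).$$

The left side of (3.5) is non-negative, so w.h.p. the clock does not reach $2/\beta$. Both estimates now follow from (3.5), since $U_t\subseteq U(s)$ for $s\ge s_{t-1}$. ∎

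A method therefore gains only by advancing the clock, and it can advance the clock only while it tracks $h$ well.

### 3.4.4 Bounding the gain from hindsight

For $x\in\mathbb R^d$, let $[x]$ be the law of a uniformly chosen coordinate of $x$, multiplied by a random sign. For a subspace $U$, write $(x,U)\succeq p$ if $[x-y]\succeq p$ for **every** $y\in U$. This implies

$$\operatorname{dist}(x,U)^2/d\ge\operatorname{var}p.\tag{3.6}$$

**Lemma 8.** Suppose $(x,U)\succeq p$.

(a) If $U'$ is spanned by $U$ and vectors with at most $wd$ non-zero entries in total, then $(x,U')\succeq\mathsf S_wp$.

(b) For every $\eta>0$ there are $c>0$ and $d_0$, depending only on $\eta$, such that the following holds. If $d\ge d_0$, $\dim U\le cd$, $\Delta\ge0$ and $\xi\sim\mathcal N(0,I_d)$, then with probability at least $1-e^{-\eta^2d/2}$,

$$(x+\sqrt\Delta\,\xi,\ U)\succeq\mathsf S_\eta\mathsf G_\Delta p.$$

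*Proof.* (a) Each $y'\in U'$ differs from some $y\in U$ in at most $wd$ coordinates. Apply Lemma 1(a,b).

(b) Put $x'=x+\sqrt\Delta\xi$. For fixed $y\in U$ and $\rho\ge0$, the number $F_{[x'-y]}(\rho)$ is an average of $d$ independent indicators. Its mean is $F_{\mathsf G_\Delta[x-y]}(\rho)\le F_{\mathsf G_\Delta p}(\rho)$.

For fixed $\xi$, these indicators are determined by which of the $2d$ numbers $\rho\pm(x'_j-y_j)$ are non-negative. As $(y,\rho)$ varies, this list of numbers stays in a vector space of dimension at most $D=\dim U+2$. By Fact 2, there are at most $(2ed/D)^D$ patterns. With the stated probability, no average then exceeds its mean by more than

$$2\sqrt{2(D/d)\ln(2ed/D)}+\eta/2.$$

This is at most $\eta$ for small $c$ and large $d$. ∎

Taking $x=0$, $U=\{0\}$ and $\Delta=1$ shows that w.h.p.

$$(b,\{0\})\succeq\mathsf S_\eta p_0.\tag{3.7}$$

### 3.4.5 Optimality of the greedy clock

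A method could advance slowly at first in order to advance faster later. The next lemma shows that this never helps.

**Lemma 9.** Let $\Delta_1,\dots,\Delta_T\ge0$ be arbitrary, with partial sums $s_t$. Let $q_0=p_0$ and $q_t=\mathsf G_{\Delta_t}\mathsf S_\delta q_{t-1}$. If $\operatorname{var}q_t\le1-\beta s_t+\gamma$ for $0\le t\le T$, then

$$1-\beta s_T\ge v_T-\gamma.$$

*Proof.* Let $s_t^\star=\alpha\sum_{i<t}e_i$, so that $v_t=1-\beta s_t^\star$ by (3.2). Put

$$E=\max_{0\le t\le T}(s_t-s_t^\star),\qquad g_t=s_t^\star+E-s_t\ge0.$$

We claim that $\mathsf G_{g_t}q_t\succeq p_t$. For $t=0$ this compares two centered Gaussians. Since $g_t+\Delta_t=\alpha e_{t-1}+g_{t-1}$, Lemma 1(a,c) and induction give

$$\mathsf G_{g_t}q_t=\mathsf G_{\alpha e_{t-1}}\mathsf G_{g_{t-1}}\mathsf S_\delta q_{t-1}\succeq\mathsf G_{\alpha e_{t-1}}\mathsf S_\delta\mathsf G_{g_{t-1}}q_{t-1}\succeq p_t.$$

At an index attaining the maximum we have $g_t=0$. There, $1-\beta s_t^\star\le\operatorname{var}q_t\le1-\beta s_t+\gamma$, so $\beta E\le\gamma$. The lemma follows from $s_T\le s_T^\star+E$. ∎

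*Proof of Theorem 2(i).* Fix $\eta>0$ and build $q_t$ as in Lemma 9 from the random increments $\Delta_t$ of the method. We claim that w.h.p.

$$(h(s_t),U_t)\succeq\mathsf S_{(t+1)\eta}\,q_t\qquad\text{for all }t\le T.$$

The case $t=0$ is (3.7). For the induction step, condition on $\mathcal F_{s_{t-1}}$, which fixes $U_t$ and $\Delta_t$. Both parts of Lemma 8, followed by Lemma 1(c), give w.h.p.

$$(h(s_t),U_t)\succeq\mathsf S_\eta\mathsf G_{\Delta_t}\mathsf S_{t\eta}\mathsf S_\delta q_{t-1}\succeq\mathsf S_{(t+1)\eta}\,q_t.$$

Next, $q_t\preceq\mathcal N(0,1+s_t)$, so w.h.p. $m_4(q_t)\le3(1+2/\beta)^2$. By (3.6) and Lemmas 1(d) and 7, the hypothesis of Lemma 9 holds with

$$\gamma=(1+2/\beta)\sqrt{3(T+1)\eta}+o_P(1).$$

Since $\eta$ is arbitrary, Lemmas 7 and 9 give $\|r_T\|^2/d\ge v_T-o_P(1)$. Lemma 6 concludes. ∎

*Proof of Theorem 2(ii) and (iii).* Define $\theta_t$ by $F_{p_t}(\theta_t)=1-\delta$. Using the noise of Lemma 5, define a virtual sequence coordinatewise by

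$$X_0=b,\qquad V_t=X_{t-1}\mathbf 1\{|X_{t-1}|>\theta_{t-1}\},\qquad X_t=X_{t-1}-V_t+\sqrt{\alpha e_{t-1}}\,\xi_t.$$

The $d$ coordinate processes are i.i.d., with $X_{t,j}\sim p_t$ and $\mathbb EV_{t,j}^2=e_{t-1}$.

For $i<t$ we have $\mathbb EV_{i,j}V_{t,j}=0$. Indeed, if $V_{i,j}\ne0$, the coordinate is reset to zero at step $i$. Then $V_{t,j}$ is an odd function of $\xi_{i,j},\dots,\xi_{t-1,j}$, and these variables are independent of $V_{i,j}$.

Write $x\approx x'$ when $\|x-x'\|=o_P(\sqrt d)$. We show by induction that $u_t\approx V_t$ and $r_t\approx X_t$, starting from $r_0=X_0$.

Suppose this holds up to $t-1$. As $p_{t-1}$ has a positive density, the $k$-th largest magnitude in $r_{t-1}$ converges in probability to $\theta_{t-1}$. The supports of $u_t$ and $V_t$ therefore differ in $o_P(d)$ places. By Cauchy–Schwarz and the finite fourth moment, these places carry $o_P(d)$ of the squared norm of $X_{t-1}$. Hence $u_t\approx V_t$.

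The Gram matrix of $u_1/\sqrt d,\dots,u_t/\sqrt d$ thus converges to the invertible matrix $\operatorname{diag}(e_0,\dots,e_{t-1})$. It follows that $Q_{t-1}u_t\approx V_t$. Since $\langle V_t,X_{t-1}\rangle=\|V_t\|^2$, we get $a_tz_t\approx V_t$ and $\Delta_t=\alpha e_{t-1}+o_P(1)$. Finally $\|\xi_t-Q_t\xi_t\|^2\sim\chi^2(t)$, so (3.3) gives $r_t\approx X_t$.

Hence $\|r_T\|^2/d=v_T+o_P(1)$, and Lemma 6 gives (ii).

For (iii), couple each random $k$-set with an i.i.d. Bernoulli$(\delta)$ mask that differs from it in $o_P(d)$ places, and define $V_t$ with this mask. The same argument applies, now with $e_t=\delta\,\mathbb EX_{t,j}^2$. The variance is multiplied by $1-\alpha\beta\delta$ at each step. ∎

### 3.4.6 The constant six

**Lemma 10.** Let $q_i=\mathsf G_{\Delta_i}\mathsf S_{w_i}q_{i-1}$ for $1\le i\le J$. Suppose $\operatorname{var}q_i\le D_i$, where $D_1\ge\dots\ge D_J>0$. Then

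$$\sum_{i=1}^J\frac{\Delta_i}{D_i}\le6\Big(1+\sum_{i=1}^Jw_i\Big).$$

*Proof.* Let $\psi_0=1$ and $\psi_i(x)=\big(1-\frac{x^2}{6D_i}\big)_+^2$, so that $0\le\psi_i\le\psi_{i-1}\le1$. The derivative of $\psi_i$ is Lipschitz, and almost everywhere

$$\tfrac12\psi_i''(x)\le-\frac1{3D_i}+\frac{x^2}{6D_i^2}.$$

Applying $\mathsf S_{w_i}$ increases the mean of $\psi_i$ by at most $w_i$. During the heat flow of duration $\Delta_i$ that follows, the variance is at most $D_i$. The mean of $\psi_i$ then has derivative at most $-1/(6D_i)$. Hence

$$\int\psi_i\,dq_i\le\int\psi_{i-1}\,dq_{i-1}+w_i-\frac{\Delta_i}{6D_i}.$$

Summing over $i$ proves the lemma. ∎

*Proof of Theorem 3.* By (3.2), $\ln(v_{t-1}/v_t)\le\beta\alpha e_{t-1}/v_t$. Lemma 10 applied to (3.1), with $D_t=v_t$, gives the lower bound.

For the upper bound, we exhibit a clock that satisfies Lemma 9 with $\gamma=0$. Let

$$t_0=\lceil1/\delta\rceil,\qquad\nu=\frac{6\delta}{1+3\beta+6\delta}.$$

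The bound is trivial for $T<t_0$. For $t<t_0$ take $\Delta_t=0$. Then $\operatorname{var}q_t\le1$, and $\mathsf S_\delta q_{t_0-1}$ is the point mass at zero. For $t\ge t_0$ take

$$D_t=(1+\beta\nu)^{-(t-t_0+1)},\qquad\Delta_t=\nu D_t,$$

so that $1-\beta s_t=D_t$. Let $\tau_t$ be the centered triangular law of variance $(1-\nu)D_t$. By Fact 3,

$$\operatorname{TV}(\mathsf G_{\Delta_t}\tau_t,\tau_{t+1})\le\frac\nu{6(1-\nu)}+\frac{\beta\nu}2\le\frac{\nu(1+3\beta)}{6(1-\nu)}=\delta.$$

Lemma 1(a,b) and induction give $\mathsf S_\delta q_{t-1}\preceq\tau_t$ for all $t\ge t_0$. Therefore $\operatorname{var}q_t\le D_t$. Lemma 9 yields $v_T\le D_T$, and $T-t_0+1\ge T-1/\delta$. ∎

*Proof of Theorem 4.* The number of steps may now grow with $d$, so we observe the Brownian motion on a fixed grid.

Choose $\nu\in(0,\frac14)$ with $6/(1-4\nu)=\lambda$. Let $\eta=\nu^2/6$, and take $c\le\frac14$ as in Lemma 8(b). Put

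$$D_i=(1+\beta\nu)^{-i},\qquad\sigma_i=\frac{1-D_i}\beta,\qquad J=\Big\lfloor\frac{\lambda(w+5/4)}\nu\Big\rfloor+1.$$

Then $\sigma_{-1}<0=\sigma_0$ and $\sigma_i-\sigma_{i-1}=\nu D_i$.

For $1\le i\le J$, let $w_id$ be the number of coordinates written by the queries with $\sigma_{i-2}<s_{t-1}\le\sigma_{i-1}$. Counting the extra basis queries, $\sum_iw_i\le w+\frac14$. Let $q_0=p_0$ and $q_i=\mathsf G_{\nu D_i}\mathsf S_{w_i+\eta}q_{i-1}$.

Start from (3.7) and alternate the two parts of Lemma 8, conditioning on $\mathcal F_{\sigma_{i-1}}$ for the $i$-th increment of $B$. We obtain w.h.p.

$$(h(\sigma_{i-1}),U(\sigma_{i-1}))\succeq\mathsf S_{w_i+\eta}q_{i-1},\qquad1\le i\le J.$$

Suppose $s_T\ge\sigma_J$. Outside an event of vanishing probability, (3.6), Lemma 7 and $\beta\le1$ give

$$\operatorname{var}q_i\le D_{i-1}+o_P(1)+\nu D_i\le(1+3\nu)D_i.$$

By Lemma 10,

$$\frac{J\nu}{1+3\nu}\le6\big(w+\tfrac54\big)+J\nu^2.$$

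This implies $J\nu(1-4\nu)\le6(w+\frac54)$, contradicting the choice of $J$.

Hence w.h.p. $s_T<\sigma_J$, and Lemma 7 gives $\|r_T\|^2/d\ge e^{-\beta\nu J}-o_P(1)$. For large $d$ we also have $\frac{n-T}{d-T}\le1+2\beta\le e^{2\beta}$. By Lemma 6,

$$\operatorname{err}(\hat x)\ge e^{-\beta(\lambda(w+5/4)+3)}-o_P(1).$$

The theorem follows because $3<3\lambda/4$. ∎

## 3.5 Extension to the worst case and to stochastic gradients

**Corollary 11.** There are absolute constants $c,\kappa_0>0$ such that the following holds. Let $\kappa\ge\kappa_0$, $0<\epsilon\le\frac12$, $d\ge d_0(\kappa,\epsilon)$ and $1\le k\le d$. For every $k$-sparse method with

$$T\le\min\Big\{cd,\ \frac dk\cdot\frac{\sqrt\kappa}{25}\ln\frac1\epsilon\Big\}$$

steps, there is a quadratic of condition number at most $\kappa$ on which $\operatorname{err}(\hat x)>\epsilon$ with probability at least $0.9$.

*Proof.* Apply Theorem 4 with $\lambda=6.1$, $\beta=4.01/\sqrt\kappa$ and $w=\frac{\sqrt\kappa}{25}\ln\frac1\epsilon$. For large $\kappa$, equation (1.1) gives $\kappa_\beta<\kappa$, and

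$$\lambda\beta(w+2)\le0.98\ln\tfrac1\epsilon+49/\sqrt\kappa<\ln\tfrac1\epsilon.$$

So w.h.p. the instance has condition number at most $\kappa$ and the method fails. Averaging gives a fixed instance. ∎

This matches (2.1) up to a constant factor. The cap at $d$ arises because exact gradients eventually reveal $H$. Gradient noise can prevent this, even for $k=1$.

**Corollary 12.** There are absolute constants $c',C,\kappa_0>0$ such that the following holds. Let $\kappa\ge\kappa_0$, $0<\epsilon\le\frac12$, $d\ge d_0(\kappa,\epsilon)$ and $1\le k\le d$. Consider any algorithm that starts at $x_0=0$, observes $\nabla f_{i_t}(x_t)$ for independent uniform indices $i_t$, keeps $\|x_{t+1}-x_t\|_0\le k$, and outputs a point after

$$T\le c'\frac dk\sqrt\kappa\ln\frac1\epsilon$$

steps. There is a finite sum $\tilde f=\frac1N\sum_if_i$ such that:

- $\tilde f$ is $L$-smooth and $\mu$-strongly convex, with $L/\mu=\kappa$;
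- at every point, the stochastic gradient has variance at most $C\kappa^2\ln\frac1\epsilon\cdot L(\tilde f(0)-\tilde f^\star)$;
- the relative error of the output exceeds $\epsilon$ with probability at least $0.9$.

*Proof.* We use an oracle that is only rarely informative, an idea found in Arjevani et al. (2023).

Let $L=150$, $\mu=L/\kappa$, $\beta=\sqrt{20\mu}$ and $R=2\sqrt d/\mu$. For large $\kappa$ we have $\beta\le1$, so $1-\sqrt\alpha\ge\beta/4$. W.h.p. the Wishart quadratic then has spectrum in $[\mu,4]$, $\|x^\star\|\le R$ and $f(0)-f^\star\ge d/(2\beta)$. Define

$$\varphi(x)=3\|x\|^2-\tfrac12x^\top Hx-3R^2,\qquad\tilde f=f+\omega\circ\varphi,$$

where $\omega(0)=0$ and $\omega'(y)=\min\{1,y_+/R^2\}$.

The function $\omega\circ\varphi$ is convex, non-negative, and zero for $\|x\|\le R$. Hence $\tilde f$ is $\mu$-strongly convex, and its relative error is at least that of $f$ at every point.

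We have $\varphi(x)\le R^2$ only when $\|x\|\le2R$, and there $\|\nabla\varphi\|\le12R$. Almost everywhere,

$$\nabla^2\tilde f=H+\omega'(\varphi)(6I-H)+\omega''(\varphi)\nabla\varphi\nabla\varphi^\top,$$

which has norm at most $6+144$. So $\tilde f$ is $L$-smooth. The function $g:=f+\varphi$ does not depend on $H$, and $\|\nabla\tilde f-\nabla g\|\le12R$ everywhere.

Take $c$ from Theorem 4 with $\lambda=7$. Let $w=\ln(1/\epsilon)/(8\beta)$, $N=\lceil2w/c\rceil$ and

$$f_1=g+N(\tilde f-g),\qquad f_2=\dots=f_N=g.$$

The variance is at most $144NR^2=O(d\kappa^{5/2}\ln\frac1\epsilon)$. This is the claimed bound, since $\tilde f(0)-\tilde f^\star=\Omega(d\sqrt\kappa)$.

Choose $c'$ so that $T\le wd/k$. The number of steps with $i_t=1$ has mean at most $cd/2$, so it is w.h.p. at most $cd$. Only these steps need $Hx_t$. We obtain it by querying the difference between $x_t$ and the iterate at the previous such step, or $x_0$ at the first one. These queries write at most $kT\le wd$ coordinates in total.

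Stopping the simulation if it needs more than $cd$ queries gives a method covered by Theorem 4. For large $\kappa$ we have $7\beta(w+2)<\ln\frac1\epsilon$, so the algorithm fails w.h.p. Averaging gives a fixed instance. ∎

## 3.6 Discussion

Without sparsity, accelerated SGD solves the instances of Corollary 12 in $O(\kappa^3\epsilon^{-1}\ln\frac1\epsilon)$ steps, whatever the dimension (Ghadimi and Lan, 2013). The factor $d/k$ is therefore caused by sparsity itself. A memory can move this factor into the lower order terms of a rate, but on this class no choice of coordinates, momentum or step size removes it.

The results have three limitations.

1. Exact optimality and the constant 6 are asymptotic statements about the Wishart ensemble. For worst-case quadratics, the constants $1/25$ in Corollary 11 and $1/4$ in (2.1) do not match.
2. The optimal method is Algorithm 1, not Mem-SGD. It stores all past answers, and writing its dense output into a shared iterate takes $\lceil d/k\rceil$ further steps.
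3. In Corollary 12, the component $f_1$ need not be convex or $L$-smooth. The thesis assumes that each component is $L$-smooth, although its proof uses only the smoothness of the average. We do not determine the complexity for general smooth functions with exact gradients when $k\ll\sqrt\kappa\ln\frac1\epsilon$.

# Conclusion

On high-dimensional Wishart quadratics, optimizing with sparse updates amounts to tracking a Brownian motion. This identifies the best possible method, which selects the largest coordinates of its residual. For ill-conditioned problems and small $k/d$, that selection is worth a factor of six over random selection, and no other rule does better. On worst-case quadratics with large condition number and sufficiently large dimension, adaptive selection gains at most a constant factor over the lazy approach.

# Appendix A. Useful facts

**Fact 1** (Muirhead, 1982; Bai and Yin, 1993). Let $Y\in\mathbb R^{N\times D}$ be standard Gaussian with $N\ge D$, and let $y$ be a fixed unit vector. Then

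$$y^\top Y^\top Yy\sim\chi^2(N),\qquad\frac1{y^\top(Y^\top Y)^{-1}y}\sim\chi^2(N-D+1).$$

If $N\to\infty$ and $D/N\to\alpha\in(0,1)$, the extreme eigenvalues of $Y^\top Y/N$ converge in probability to $(1\pm\sqrt\alpha)^2$.

**Fact 2** (see Devroye and Lugosi, 2001).

(a) Let $\ell$ range over a subspace of $\mathbb R^N$ of dimension at most $D\le N$. Then there are at most $(eN/D)^D$ sets $\{j:\ell_j\ge0\}$.

(b) Let $\xi_1,\dots,\xi_d$ be independent, and let $I_{a,j}(\xi_j)\in\{0,1\}$. Suppose that for each realization, the vector $(I_{a,j})_{j\le d}$ takes at most $M$ values as $a$ varies. Then with probability at least $1-e^{-2\gamma^2d}$,

$$\sup_a\frac1d\sum_j(I_{a,j}-\mathbb EI_{a,j})\le2\sqrt{\frac{2\ln M}d}+\gamma.$$

Part (a) is Sauer's lemma for half-spaces. Part (b) combines symmetrization, the maximal inequality for a finite class and the bounded differences inequality. None of these requires identical distributions.

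**Fact 3.** Let $\tau^\theta$ have density $(1-|x|/\theta)_+/\theta$, and thus variance $\theta^2/6$. For $0<\theta'\le\theta$,

$$\operatorname{TV}(\mathsf G_\Delta\tau^\theta,\tau^{\theta'})\le\frac\Delta{\theta^2}+1-\frac{\theta'}\theta.$$

*Proof.* The second derivative of the density is a signed measure of total absolute mass $4/\theta^2$. By the heat equation, $\mathsf G_\Delta$ changes the density by at most $2\Delta/\theta^2$ in $L^1$, that is, by at most $\Delta/\theta^2$ in total variation. Moreover $\tau^\theta\ge(\theta'/\theta)\tau^{\theta'}$ pointwise, so $\operatorname{TV}(\tau^\theta,\tau^{\theta'})\le1-\theta'/\theta$. ∎
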